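# An elementary proof of the log² n bound for multicommodity flows in Markov chains

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kahale proved that, for an irreducible reversible Markov chain on $n\ge2$ states, the best bound $\mu$ on the relaxation time $\tau$ obtainable from multicommodity flows and length functions satisfies $\tau\le\mu\le O(\log^2 n)\,\tau$. His proof rests on Bourgain's embedding theorem. We give a short deterministic proof that uses no embedding or partition of a metric space, and that yields the explicit factor $1+\frac12\lceil\log_2 n\rceil^2$. The main step is to compute the maximum of $n$ Lipschitz functions by taking maxima two at a time. We also reprove the dual formula for $\mu$, its polynomial-time approximability for rational transition probabilities, and the sharpness of the order $\log^2 n$.

## 1 Introduction

Let $P$ be the transition matrix of an irreducible Markov chain on a set $V$ of $n\ge 2$ states, and let $\pi$ be its stationary distribution. Throughout, the chain is reversible, so that $Q(x,y)=\pi(x)P(x,y)$ is symmetric. Write $E$ for the set of directed edges $(x,y)$ with $x\neq y$ and $Q(x,y)>0$, and $G$ for the graph $(V,E)$. The relaxation time is $\tau=1/(1-\lambda_1)$, where $\lambda_1$ is the second largest eigenvalue of $P$. By the Rayleigh principle, every real function $\phi$ on $V$ satisfies

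$$\sum_{x,y}\pi(x)\pi(y)(\phi(x)-\phi(y))^2\le\tau\sum_{(u,v)\in E}Q(u,v)(\phi(u)-\phi(v))^2, \tag{1}$$

with equality when $\phi$ is an eigenvector for $\lambda_1$.

Diaconis and Stroock [4] and Sinclair [14] bounded $\tau$ by routing paths, or flows, between all pairs of states. Kahale [7] studied the optimal form of this method. A *flow* is a matrix $\Gamma$ with one row $\Gamma_{xy}\in\mathbb R^E$ for each ordered pair $x\ne y$, this row being a convex combination of indicator vectors of simple paths from $x$ to $y$. The flows form a compact convex set $F$. Put

$$\mu_0(\Gamma)=\max_{l\in\mathbb R^E,\ l\neq0}\frac{\sum_{x\ne y}\pi(x)\pi(y)(\Gamma_{xy}\cdot l)^2}{\sum_{e\in E}Q(e)l(e)^2},\qquad \mu=\min_{\Gamma\in F}\mu_0(\Gamma). \tag{2}$$

If $\mathcal Q$ and $\Pi$ are the diagonal matrices with entries $Q(e)$ and $\pi(x)\pi(y)$, then $\mu_0(\Gamma)$ is the largest eigenvalue of $\mathcal Q^{-1}\Gamma^t\Pi\Gamma$. Thus $\mu$ is the invariant defined in [7]. The main result of that paper [7, Theorems 4.2 and 4.4] is that $\tau\le\mu\le C\tau\log^2n$ for a universal constant $C$. We prove it in the following form.

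**Theorem 1.1** *Every irreducible reversible Markov chain on $n\ge2$ states satisfies*

$$\tau\le\mu\le\Big(1+\tfrac12\lceil\log_2n\rceil^2\Big)\tau .$$

The proof in [7] has two stages. The first expresses $\mu$ in terms of shortest-path metrics, by a minimax lemma whose proof differentiates the spectral norm at a positive matrix and then passes to a limit. The second follows Linial, London and Rabinovich [9] in applying Bourgain's embedding theorem [3] to these metrics.

Later work offers alternatives to the second stage. One is to embed the metric in the line with small average distortion, as in Rabinovich [13], Biswal, Lee and Rao [2, Section 4] and Naor [12, Section 7]. Such arguments treat separately the case where a small ball carries much of the mass (see [16, Section 1.2] for a recent account), and for general metrics they handle the remaining case by random partitions or random subsets. Another is to embed the metric in $\ell_p$ with $p$ of order $\log n$ and apply a Poincaré inequality for $\ell_p$. Such an inequality is proved for symmetric chains in [12, Theorem 1.5], following earlier work of Matoušek [11].

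Our proof needs none of these tools. By Eq. 1, all Lipschitz functions share a common variance bound $\sigma^2$. (The best such bound is the spread constant of Alon, Boppana and Spencer [1].) The maximum of two Lipschitz functions is again Lipschitz, and its mean exceeds the larger of their means by at most $\sigma$. Hence taking the maximum of $n$ of them costs at most $\sigma\lceil\log_2n\rceil$, and the theorem follows by applying this to the $n$ centered distance functions.

An estimate of similar form follows from exponential concentration, in the manner of Gromov and Milman [5], and a union bound. That route needs a uniform bound on the gradient, whereas here the edge lengths are controlled only in mean square. We are not aware of an earlier use of the pairwise argument for this problem.

In Section 2 we derive Kahale's metric formula for $\mu$ from the classical minimax theorem. Section 3 completes the proof of Theorem 1.1. Subsections 2.1 and 3.1 treat computation and sharpness along the lines of [7], and are not used in that proof. Section 4 states the result for the Laplacian of a graph.

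## 2 Expressing μ via length functions

A *length function* is a non-zero map $l:E\to[0,\infty)$. It is *symmetric* if $l(u,v)=l(v,u)$ on every edge. We write $\mathrm{dist}_l(x,y)$ for the least $l$-length of a path from $x$ to $y$.

We use von Neumann's minimax theorem in the following standard form (see [15]). If $A$ and $B$ are non-empty compact convex subsets of Euclidean spaces, and $\Phi:A\times B\to\mathbb R$ is continuous, convex in its first argument and concave in its second, then $\min_A\max_B\Phi=\max_B\min_A\Phi$.

The numerator in Eq. 2 is not concave in $l$, but it is concave in $l^2$ when $l\ge0$. This change of variables is a known device for quadratic forms with non-negative coefficients (compare [8]).

**Theorem 2.1 (Kahale)** *With $l$ ranging over the symmetric length functions,*

$$\mu=\max_l\frac{\sum_{x,y}\pi(x)\pi(y)\,\mathrm{dist}_l(x,y)^2}{\sum_{e\in E}Q(e)l(e)^2}. \tag{3}$$

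*In particular, $\tau\le\mu$.*

**Proof** Since $\Gamma$ is non-negative, replacing $l$ by $|l|$ does not decrease the quotient in Eq. 2. After scaling, we may therefore take $l=\sqrt w$, with $w$ in the simplex $W=\{w\ge0:\sum_eQ(e)w(e)=1\}$. So $\mu=\min_{\Gamma\in F}\max_{w\in W}\Phi(\Gamma,w)$, where

$$\Phi(\Gamma,w)=\sum_{x\ne y}\pi(x)\pi(y)\big(\Gamma_{xy}\cdot\sqrt w\big)^2=\sum_{e,e'}(\Gamma^t\Pi\Gamma)_{e,e'}\sqrt{w(e)w(e')}.$$

The first expression is convex in $\Gamma$. The second is a non-negative combination of geometric means, and so is concave in $w$. We may thus exchange the minimum and the maximum. For fixed $w$, the best flow uses shortest paths, so

$$\mu=\max_{w\in W}g(w),\qquad g(w)=\min_{\Gamma\in F}\Phi(\Gamma,w)=\sum_{x,y}\pi(x)\pi(y)\,\mathrm{dist}_{\sqrt w}(x,y)^2 .$$

As a minimum of concave functions, $g$ is concave. Reversing all edges preserves $W$ and $g$. The average of a maximizer and its reversal is therefore a symmetric maximizer, which proves Eq. 3.

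Finally, let $\phi$ be an eigenvector for $\lambda_1$ and take $l(u,v)=|\phi(u)-\phi(v)|$. Then $\mathrm{dist}_l(x,y)\ge|\phi(x)-\phi(y)|$, so the quotient in Eq. 3 is at least $\tau$. ∎

### 2.1 Computing μ

**Proposition 2.2 (Kahale)** *The number $\mu$ is the value of a semidefinite program of size polynomial in $n$. If $P$ is rational and $0<\epsilon<1$, then $\mu$ can be approximated with relative error $\epsilon$ in time polynomial in the bit size of $P$ and $\log(1/\epsilon)$.*

**Proof** Let $N=n(n-1)|E|$, and use Eq. 2 to define $\mu_0$ on all of $\mathbb R^N$. It is convex, being a maximum of convex functions. Let $K$ be the set of $\Gamma\in[0,2]^N$ such that each row $\Gamma_{xy}$, viewed as a vector of capacities, admits a network flow of value 1 from $x$ to $y$.

Then $F\subseteq K$. Decomposing network flows into paths and cycles shows that every member of $K$ dominates a member of $F$ entrywise. Since $\mu_0$ is monotone on non-negative matrices, $\mu=\min_K\mu_0$. By Schur complements,

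$$\mu=\min\left\{s:\ \Gamma\in K,\ \begin{pmatrix}s\mathcal Q&\Gamma^t\\ \Gamma&\Pi^{-1}\end{pmatrix}\succeq0\right\}. \tag{4}$$

With the network flows as auxiliary variables, this is a semidefinite program of polynomial size.

For the running time we use the ellipsoid method [6, Section 4.3]. It finds the minimum of a convex function $f:\mathbb R^N\to\mathbb R$ over a convex body $K$ to additive error $\delta$, in time polynomial in the size of the data and $\log(1/\delta)$, given the following: a ball inside $K$ and a ball containing $K$, a Lipschitz constant for $f$ within distance 1 of $K$, and polynomial-time routines for testing membership in $K$ and evaluating $f$ to a prescribed number of bits.

Here $\pi$ and $Q$ are found by solving a rational linear system. The inclusions $[1,2]^N\subseteq K\subseteq[0,2]^N$ supply the balls. By Eq. 2, $\mu_0$ has Lipschitz constant at most $6|E|^2/\min_eQ(e)$ on $[-1,3]^N$. Membership in $K$ is decided by maximum flow computations, and $\mu_0(\Gamma)$ is evaluated by bisection on $s$ in the matrix inequality of Eq. 4. Since $\mu\ge\tau\ge1/2$, it suffices to take $\delta=\epsilon/2$. ∎

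## 3 Bounding μ via maxima of Lipschitz functions

Fix a symmetric length function $l$, and set

$$d=\mathrm{dist}_l,\qquad \sigma=\Big(\frac\tau2\sum_{e\in E}Q(e)l(e)^2\Big)^{1/2}.$$

Call $\phi:V\to\mathbb R$ *Lipschitz* if $|\phi(x)-\phi(y)|\le d(x,y)$ for all $x,y$. Each function $d(z,\cdot)$ is Lipschitz. The property is preserved by changing sign, adding a constant, taking convex combinations and taking pointwise maxima.

Let $\mathbb E$ and $\mathrm{Var}$ denote mean and variance under $\pi$. The left-hand side of Eq. 1 equals $2\,\mathrm{Var}\,\phi$, and $d(u,v)\le l(u,v)$ on every edge. Hence

$$\mathrm{Var}\,\phi\le\sigma^2\quad\text{for every Lipschitz }\phi. \tag{5}$$

**Lemma 3.1** *The pointwise maximum of a non-empty family of at most $2^k$ Lipschitz functions of mean zero has mean at most $k\sigma$, for every integer $k\ge0$.*

**Proof** Let $f$ and $g$ be Lipschitz, and put $f_0=f-\mathbb Ef$ and $g_0=g-\mathbb Eg$. Pointwise,

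$$\max(f,g)-\max(\mathbb Ef,\mathbb Eg)\le\max(f_0,g_0)\le\frac{f_0+|f_0|}2+\frac{g_0+|g_0|}2 .$$

By Eq. 5 and the Cauchy–Schwarz inequality, $\mathbb E|f_0|$ and $\mathbb E|g_0|$ are at most $\sigma$. Taking means gives

$$\mathbb E\max(f,g)\le\max(\mathbb Ef,\mathbb Eg)+\sigma. \tag{6}$$

Now use induction on $k$, the case $k=0$ being trivial. Repeat functions if necessary so that there are exactly $2^k$, split them into two halves, and apply Eq. 6 to the maxima of the two halves. ∎

**Proof of Theorem 1.1** Let $k=\lceil\log_2n\rceil$, and let $m(z)=\sum_y\pi(y)d(z,y)$ be the mean distance from $z$. The $n$ functions

$$\phi_z(x)=m(z)-d(z,x),\qquad z\in V,$$

are Lipschitz and have mean zero. Since $m(x)=\phi_x(x)\le\max_z\phi_z(x)$, Lemma 3.1 gives $0\le\mathbb Em\le k\sigma$.

The function $m$ is a convex combination of distance functions, so it is Lipschitz too. Applying Eq. 5 to each $d(z,\cdot)$ and then to $m$, we get

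$$\sum_{z,y}\pi(z)\pi(y)d(z,y)^2\le\sum_z\pi(z)\big(m(z)^2+\sigma^2\big)\le(\mathbb Em)^2+2\sigma^2. \tag{7}$$

The right-hand side is at most $(k^2+2)\sigma^2=(1+k^2/2)\,\tau\sum_eQ(e)l(e)^2$. As $l$ was arbitrary, Theorem 2.1 yields $\tau\le\mu\le(1+k^2/2)\tau$. ∎

**Remark 1** *Taking the maxima along an unbalanced tree gives a bound in terms of the entropy $H=\sum_z\pi(z)\log_2(1/\pi(z))$:*

$$\mu\le\Big(1+\tfrac12(H+1)^2\Big)\tau .$$

*Indeed, let $k_z=\lceil\log_2(1/\pi(z))\rceil$. Since $\sum_z2^{-k_z}\le1$, the usual construction of a prefix code gives a binary tree with leaf set $V$ in which $z$ has depth $k_z$. Label the leaf $z$ with $\phi_z-k_z\sigma$, and each other node with the maximum of the labels of its one or two children. By Eq. 6 and induction from the leaves, a label at depth $j$ has mean at most $-j\sigma$. The label of the root thus has mean at most 0, and its value at $x$ is at least $m(x)-k_x\sigma$. So $\mathbb Em\le\sigma\sum_x\pi(x)k_x\le(H+1)\sigma$, and Eqs. 7 and 3 give the claim.*

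### 3.1 Example

**Expander graphs.** As observed in [7], expanders show that the order $\log^2n$ cannot be lowered. For a concrete family, there are connected 6-regular graphs with arbitrarily many vertices whose second largest adjacency eigenvalue is at most $2\sqrt5$ [10]. The simple random walk on such a graph has uniform $\pi$ and $\tau\le1/(1-\sqrt5/3)<4$.

Take $l=1$ in Eq. 3, so that the denominator equals 1, and put $r=\log_6(n/4)$. At most $2\cdot6^r=n/2$ vertices lie within distance $r$ of any given vertex. Therefore

$$\mu\ge\frac{r^2}2\ge\frac\tau8\,\log_6^2(n/4).$$

## 4 The Laplacian of a graph

Let $L$ be the Laplacian of a connected simple graph on $n\ge2$ vertices, and let $\tau_{lap}$ be the reciprocal of its smallest positive eigenvalue. The flow bound on $\tau_{lap}$ considered in [7] is

$$\mu_{lap}=\max_l\frac{\sum_{x,y}\mathrm{dist}_l(x,y)^2}{n\sum_{e\in E}l(e)^2},$$

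where $E$ contains both orientations of each edge and $l$ is a symmetric length function. The chain $P=I-L/n$ has $\pi(x)=1/n$ and $Q(e)=1/n^2$. It satisfies $\tau=n\tau_{lap}$ and, by Eq. 3, $\mu=n\mu_{lap}$. Theorem 1.1 therefore gives

$$\tau_{lap}\le\mu_{lap}\le\Big(1+\tfrac12\lceil\log_2n\rceil^2\Big)\tau_{lap}.$$
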